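\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\bf Exact Robust Following of a Closed Path by a Smooth Finite-Dimensional Controller Fixes the Physical Speed up to a Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the robot model is exact, a guiding vector field can impose any prescribed physical speed (PPS) on a path. We show that this freedom is lost once zero path error has to survive small unmodelled actuator dynamics. We consider smooth regular closed paths with finitely many self-intersections, and robots with the same linear dynamics on every axis. The controller may be nonlinear and may have any finite number of virtual coordinates. It must be locally Lipschitz, be smooth near its nominal steady motions, keep the nominal robot moving, and have uniformly bounded steady states. In this class, a positive PPS can be realized robustly \emph{if and only if} it makes the position a trigonometric polynomial of time. This holds although the perturbed robot is free to choose its own timing. Hence a path has at most one robust speed profile up to a constant factor, and a path with no regular trigonometric parameterization cannot be followed robustly at all. Quantitatively, if a robot of order $r$ with $k$ virtual coordinates has no trigonometric nominal motion, its path error is nonzero for almost every small perturbation in a family of sufficiently fast filters of order $2(k+r)+2$. Finally, a constant PPS is robust in the plane only on circles, whereas in 3D it is robust on a dense set of closed paths.
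\end{abstract}

\section{Introduction}

In a path-following task, a robot has to reach a curve and travel along it, but it is not told where to be at each instant. This freedom of timing separates the task from trajectory tracking and removes some of the performance limits of tracking \cite{aguiar}. Guiding vector fields (GVFs) are a common way to solve the task \cite{goncalves,kapitanyuk}. The singularity-free GVF (SF-GVF) of \cite{yao} adds the path parameter as a virtual coordinate and thereby handles closed and self-intersecting paths globally. On a path $f(w)$ it produces the speed $\|f'(w)\|$, which is inherited from the parameterization. Xiao et al.\ \cite{xiao} removed this dependence with a field that realizes an arbitrary prescribed physical speed (PPS). Known robot dynamics can be compensated by flatness \cite{vangool}.

These guarantees rest on an exact model. The figure-eight flights in \cite{xiao} have mean path errors between $0.13$ and $0.21$\,m, and motor response and drag are named there among the causes. For a set point, integral action gives zero error under every sufficiently small change of the actuator dynamics. One would like the same property for a path with a PPS, if necessary with more virtual coordinates or with an error in the speed.

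For tracking, this is the subject of the internal model principle. Linear regulators track finite sums of sinusoids robustly \cite{francis}, and general periodic references are treated with infinite-dimensional repetitive controllers \cite{hara}. A nonlinear regulator must be able to generate every steady-state input that the uncertain plant may need \cite{byrnes}. Bin, Astolfi and Marconi \cite{bin} gave a plant for which no smooth finite-dimensional regulator is robust to $C^0$-small nonlinear perturbations. Zha and Zhang \cite{zha} characterized when uncertain time-varying linear plants admit finite-dimensional linear internal models.

In these works the reference is a fixed function of time. The regulated output is then the same for all plants in steady state, so the information about the plant must be stored in the controller. This reasoning does not cover path following. Each perturbed robot may settle on its own timing. That timing is a whole free function, it changes the required input, and the controller observes it. In the plane, this free function faces just one scalar constraint, so counting unknowns gives no obstruction.

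\textbf{Contributions:} We prove an internal model principle for path following and determine the paths and speeds that it allows. The results concern closed paths satisfying Assumption~\ref{as:path}, the linear robot model \eqref{eq:plant}, and finite-dimensional controllers whose steady states lie in a fixed compact set and satisfy the regularity Assumption~\ref{as:ctrl}.
1)~Free timing does not remove the obstruction. Unless some nominal motion is a finite sum of sinusoids, almost every small perturbation in an explicit family of fast filters leaves a nonzero path error (Theorem~\ref{thm:obstruction}). The order of these filters is optimal up to a factor of two and an additive constant (Theorem~\ref{thm:controller}).
2)~A PPS is robust exactly when it makes the position a trigonometric polynomial of time. Each path has at most one such PPS up to a factor (Theorem~\ref{thm:main}). On the four paths flown in \cite{xiao}, it is the speed $\|f'(w)\|$ of the original SF-GVF.
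3)~A constant PPS is robust in the plane only on circles, but in 3D it becomes robust after an arbitrarily small change of the path (Theorem~\ref{thm:constant}).

The main new step is Lemma~\ref{lem:key}. The forces created by time-invariant filters form a space that is closed under differentiation, apart from one dimension. The forces that a change of timing can absorb do not, because the tangent of the path turns.

\section{Preliminaries}

Throughout, $n\ge2$ and $D=d/dt$. The letter $C$ denotes positive constants that may change from line to line.

\begin{assumption}\label{as:path}
The desired path is $\cP=f(\R)$, where $f:\R\to\R^n$ is $C^\infty$ and $2\pi$-periodic, and $f'$ never vanishes. Only finitely many pairs $w\ne\tilde w$ in $[0,2\pi)$ satisfy $f(w)=f(\tilde w)$.
\end{assumption}

A point of $\cP$ is \emph{simple} if it has one preimage in $[0,2\pi)$. Near a simple point, $\cP$ is an embedded curve. In this paper a PPS is a positive, $2\pi$-periodic, $C^\infty$ function $v_d(w)$. Its \emph{timed path} is the periodic function
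\[
\gamma(t)=f(w(t)),\qquad \dot w=v_d(w)/\|f'(w)\|,\qquad w(0)=0 .
\]
For a single integrator with position $p$, the field of \cite{xiao} is
\begin{equation}\label{eq:pps}
\dot p=\frac{v_d(w)f'(w)}{\|f'(w)\|}-K\phi,\qquad
\dot w=\frac{v_d(w)}{\|f'(w)\|}+\frac{f'(w)^\top K\phi}{\|f'(w)\|^2},
\end{equation}
where $\phi=p-f(w)$ and $K$ is a positive diagonal matrix. It drives $\phi$ to zero exponentially, and its motions with $\phi=0$ are the time shifts of $\gamma$.

A \emph{trigonometric sum} is an $\R^n$-valued finite sum $\sum_j c_je^{i\omega_jt}$ with arbitrary real frequencies. A \emph{trigonometric polynomial} is a periodic trigonometric sum. It is \emph{regular} if its derivative never vanishes.

We consider the robot model
\begin{equation}\label{eq:plant}
a(D)p=u+g*u,\qquad (g*u)(t)=\int_0^\infty g(\tau)u(t-\tau)\,d\tau .
\end{equation}
Here $p,u\in\R^n$, and $a$ is a known monic real polynomial of degree $r\ge1$. The choices $a(s)=s$ and $a(s)=s^2$ give the two kinematic models of \cite{xiao}. Known linear drag and motor lag can also be put into $a$. The unknown scalar kernel $g\in L^1[0,\infty)$ describes the unmodelled actuator dynamics, and $g=0$ is the \emph{nominal} robot. A kernel is \emph{rational} if its Laplace transform is rational. The input before time $0$ is an arbitrary bounded measurable function and is part of the initial condition.

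A controller with $k$ virtual coordinates has the form
\begin{equation}\label{eq:ctrl}
\dot z=c(x),\qquad u=h(x),\qquad x=(p,\dot p,\dots,p^{(r-1)},z),\qquad z\in\R^k,
\end{equation}
with $c$ and $h$ locally Lipschitz. Some components of $z$ may be \emph{angles}, meaning that $c$ and $h$ are periodic in them, as \eqref{eq:pps} is in $w$. Boundedness and compactness are understood modulo these periods. The closed loop is
\begin{equation}\label{eq:loop}
\dot x=F(x)+B\,(g*u),\qquad u=h(x),
\end{equation}
where $F$ is the nominal vector field and $B$ inserts a vector into the equation for $p^{(r-1)}$.

\textbf{Question:} For which paths and which PPSs is there a controller \eqref{eq:ctrl} that gives the PPS to the nominal robot and still gives zero path error for every sufficiently small $g$?

\section{Obstruction to Robust Path Following with Prescribed Physical Speed}

We first state the requirement. It asks for only one good solution per kernel, and it places no condition on the speed of a perturbed robot.

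\begin{definition}[Steady-state error]
Fix a compact set $\cK$ of states. The \emph{steady-state error} $E(g)$ is the infimum of $\limsup_{t\to\infty}\dist(p(t),\cP)$ over all solutions of \eqref{eq:loop} that lie in $\cK$ for all large $t$, with $\inf\emptyset=\infty$. A \emph{steady motion} for $g$ is a function $x:\R\to\cK$ that satisfies \eqref{eq:loop} on all of $\R$. Its \emph{error} is $\sup_t\dist(p(t),\cP)$. A \emph{nominal motion} is a steady motion for $g=0$ with error zero.
\end{definition}

\begin{assumption}\label{as:ctrl}
For every nominal motion $x$, the position $p$ is $C^\infty$ with $\inf_t\|\dot p(t)\|>0$, and $c$ and $h$ are $C^\infty$ near $x(t)$ for a dense set of times $t$.
\end{assumption}

\begin{problem}[Robust path following with PPS]\label{prob}
Find a controller \eqref{eq:ctrl} and a compact set $\cK$ that satisfy Assumption~\ref{as:ctrl} and the following conditions.
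\begin{itemize}
\item[1)] \textbf{(Nominal PPS)} The position of every nominal motion is a time shift of $\gamma$.
\item[2)] \textbf{(Robust path following)} There is $\eta>0$ such that $E(g)=0$ for every rational $g$ with $\|g\|_1<\eta$.
\end{itemize}
The PPS is \emph{robust} if this problem is solvable. In the \emph{free-speed problem}, condition 1) is replaced by the requirement that every nominal motion have $p(t)=f(w(t))$ for some smooth $w$ with $\dot w>0$.
\end{problem}

\begin{remark}
The class includes smooth adaptive laws, observers and integrators, as long as their steady states are uniformly bounded. The field \eqref{eq:pps} satisfies Assumption~\ref{as:ctrl} and condition 1) with $\cK=\{\|\phi\|\le1\}$. So does the saturated controller of \cite{xiao} when $\max\|\ddot\gamma\|$ is below the acceleration limit, with $\cK$ a small neighbourhood of its periodic orbit. Discontinuous laws, unbounded gains and delay lines are outside the class. \hfill$\triangleleft$
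\end{remark}

We test controllers with the rational kernels
\begin{equation}\label{eq:test}
g_\eps=\sum_{j=1}^N\eps_jg_j,\qquad g_j(t)=\frac{\lambda^jt^{j-1}e^{-\lambda t}}{(j-1)!},\qquad \eps\in\R^N .
\end{equation}
The actuator then has the transfer function $1+\sum_j\eps_j(1+s/\lambda)^{-j}$, and $\|g_\eps\|_1\le\sqrt N\|\eps\|$. The maps $F$ and $h$ are bounded and Lipschitz on $\cK$, also when the angles are lifted to $\R$. Let $\Lambda>0$ be a Lipschitz constant for both. For the rest of this section, fix $N$ and $\lambda>2\Lambda$.

\begin{lemma}\label{lem:compact}
If a sequence of kernels converges to $g$ in $L^1$, then any corresponding sequence of steady motions has a subsequence that converges to a steady motion for $g$. The convergence is locally uniform modulo periods, and the derivatives converge pointwise. The same holds for the shifts $x(\cdot+t_i)$, $t_i\to\infty$, of a solution for $g$ that eventually lies in $\cK$. In particular, for $0\le e<\infty$, we have $E(g)\le e$ if and only if $g$ has a steady motion with error at most $e$.
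\end{lemma}

\begin{proof}
In both cases the inputs and the derivatives $\dot x$ are uniformly bounded. The Arzel\`a--Ascoli theorem gives a limit, and dominated convergence lets us pass to the limit in \eqref{eq:loop}. If $E(g)\le e$, shifts of solutions give steady motions with error at most $e+1/i$, and a further limit has error at most $e$. Conversely, a steady motion restricted to $t\ge0$ is a solution.
\end{proof}

The next estimate is of Lyapunov--Perron type. It shows that the states of a fast filter add no degrees of freedom to steady motions.

\begin{lemma}\label{lem:two}
There are $\eta_0,C>0$ such that, if $x,\tilde x$ are steady motions for $g_\eps,g_{\tilde\eps}$ with $\|\eps\|,\|\tilde\eps\|\le\eta_0$, then for all $t,t_0\in\R$,
\[
\|x(t)-\tilde x(t)\|\le C\exp(2\Lambda|t-t_0|)\bigl(\|x(t_0)-\tilde x(t_0)\|+\|\eps-\tilde\eps\|\bigr).
\]
\end{lemma}

\begin{proof}
Take $t_0=0$. Since $\lambda>2\Lambda$, we can choose $\eta_0$ so that $\int_0^\infty|g_\eps(\tau)|\exp(2\Lambda\tau)\,d\tau\le1/2$ for $\|\eps\|\le\eta_0$. Let $y=x-\tilde x$. Its derivative is bounded, so $Y=\sup_t\exp(-2\Lambda|t|)\|y(t)\|$ is finite. Subtracting the two equations and using $|t-\tau|\le|t|+\tau$ gives
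\[
\|\dot y(t)\|\le\tfrac32\Lambda Y\exp(2\Lambda|t|)+C\|\eps-\tilde\eps\| .
\]
Integration from $0$ to $t$ yields $Y\le\|y(0)\|+\frac34Y+C\|\eps-\tilde\eps\|$, which proves the claim.
\end{proof}

We next find a curved piece of the motion on which no short linear differential equation holds. Analyticity is not assumed.

\begin{lemma}\label{lem:interval}
Let $p:\R\to\R^n$ be bounded and $C^\infty$, with $\inf\|\dot p\|>0$, and suppose that $p$ is not a trigonometric sum. For every $M$ there is an open interval $I$ such that $\dot p$ and $\ddot p$ are linearly independent at each point of $I$, and no equation $q(D)p=0$, with $q$ a nonzero real polynomial of degree at most $M$, holds on any open subinterval of $I$.
\end{lemma}

\begin{proof}
The open set $U=\{t:\dot p\wedge\ddot p\ne0\}$ is nonempty, since otherwise $p$ would run to infinity along a line. Let $\rho(t)$ be the least degree of a nonzero real polynomial $q$ such that $q(D)p$ has zero Taylor series at $t$, with $\rho(t)=\infty$ if there is none. The inequality $\rho(t)>j$ says that the sequences $(p^{(i+l)}(t))_{i\ge0}$, $l=0,\dots,j$, are linearly independent. A finite minor detects this, so $\{\rho>j\}$ is open.

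Suppose that the lemma fails. Then $\rho\le M$ on a dense subset of $U$, and hence on $\overline U$. Let $\rho_0$ be the maximum of $\rho$ on $\overline U$. The set $\Omega=\{t\in\operatorname{int}\overline U:\rho(t)=\rho_0\}$ is open. It is nonempty, because the open set $\{\rho\ge\rho_0\}$ meets $\overline U$ and therefore meets $U$. For $t\in\Omega$ there is a unique monic polynomial $\sum_lq_l(t)s^l$ of degree $\rho_0$ with
\[
\sum_lq_l(t)\,p^{(i+l)}(t)=0\qquad\text{for all }i\ge0 .
\]
Its coefficients are smooth by Cramer's rule. Differentiating the $i$-th identity and using the $(i+1)$-th gives $\sum_l\dot q_l(t)p^{(i+l)}(t)=0$ for all $i$. This relation has degree less than $\rho_0$, so every $\dot q_l$ vanishes. Thus, on a component $J$ of $\Omega$, the function $p$ equals an exponential polynomial $\hat p$. Since $J$ meets $U$, the analytic function $\hat p'\wedge\hat p''$ is not identically zero.

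Suppose that $J$ has a finite endpoint $t_1$. There $p$ and $\hat p$ have the same Taylor series. Hence $\dot p\wedge\ddot p$ has a nonzero Taylor series at $t_1$, a punctured neighbourhood of $t_1$ lies in $U$, and $t_1\in\operatorname{int}\overline U$. Also $\rho(t_1)=\rho_0$, because $q(D)\hat p$ has zero Taylor series at a point exactly when it vanishes identically. So $t_1\in\Omega$, which is impossible. Therefore $J=\R$. A bounded exponential polynomial is a trigonometric sum, which is a contradiction.
\end{proof}

Let $x^*$ be a nominal motion, with position $p^*$ and input $u^*=a(D)p^*$. On an interval where $F$ is smooth near $x^*(t)$, the linearization of \eqref{eq:loop} with respect to $(\eps,x)$ is
\begin{equation}\label{eq:lin}
\delta\dot x=\frac{\partial F}{\partial x}(x^*)\,\delta x+Bd,\qquad d=g_{\delta\eps}*u^* .
\end{equation}
We show that timing and virtual coordinates together can absorb only about half of the perturbations when $N$ is large.

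\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:path} and~\ref{as:ctrl} hold, and suppose that $p^*$ is not a trigonometric sum. There is an open interval $I$, on which $p^*(t)$ is simple and $F$ is smooth near $x^*(t)$, with the following property. Fix $t_0\in I$, and let $W$ be the linear space of all $(\delta\eps,\delta x(t_0))$ for which the solution of \eqref{eq:lin} has $\delta p(t)$ parallel to $\dot p^*(t)$ throughout $I$. Then
\[
\dim W\le k+r+\frac{N+1}{2}.
\]
\end{lemma}

\begin{proof}
Take $I$ from Lemma~\ref{lem:interval} with $M=N+r$. The times at which $p^*$ is not simple are isolated, and the times at which $F$ is smooth near $x^*(t)$ form an open dense set. We may therefore shrink $I$ so that it has both stated properties.

\emph{1) The forces.} The functions $\xi_j=g_j*u^*$ satisfy $(1+D/\lambda)\xi_j=\xi_{j-1}$, where $\xi_0=u^*$. They are smooth, and
\[
d=q(D)\xi_N,\qquad q(s)=\sum_{j=1}^N\delta\eps_j(1+s/\lambda)^{N-j}.
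\]
The map $\delta\eps\mapsto q$ is an isomorphism onto the polynomials of degree less than $N$. If $d=0$ on $I$, applying $(1+D/\lambda)^N$ gives $q(D)a(D)p^*=0$ on $I$. Then $q=0$ by the choice of $I$.

\emph{2) The tangential solutions.} Put $T=\dot p^*$. For an element of $W$, write $\delta p=\alpha T$ with $\alpha$ scalar, and set
\[
\zeta=(\alpha,\dot\alpha,\dots,\alpha^{(r-1)},\delta z)\in\R^{k+r},\qquad \beta=\alpha^{(r)} .
\]
By the Leibniz rule, $\delta x$ and $\delta p^{(r)}-T\beta$ are linear functions of $\zeta$ with smooth coefficients. The force $d$ enters \eqref{eq:lin} only in the expression for $\delta p^{(r)}$. Hence
\begin{equation}\label{eq:red}
\dot\zeta=A\zeta+b\beta,\qquad d=T\beta+H\zeta ,
\end{equation}
where $b$ is the $r$-th coordinate vector. The smooth matrices $A(t)$ and $H(t)$ are the same for all elements of $W$.

\emph{3) A force and its derivative.} Let $W_2$ consist of the pairs in $W\times W$ whose polynomials satisfy $\tilde q(s)=sq(s)$, where tildes refer to the second member. These are $N+1$ linear conditions, so
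\begin{equation}\label{eq:count}
\dim W_2\ge2\dim W-(N+1).
\end{equation}
For such a pair, $\tilde d=\dot d$. Put $\psi=\tilde\zeta-b\beta$. By \eqref{eq:red},
\[
\tilde d=T\tilde\beta+H\psi+Hb\beta,\qquad
\dot d=T\dot\beta+\dot T\beta+(\dot H+HA)\zeta+Hb\beta .
\]
The terms $Hb\beta$ cancel, and we obtain
\[
T(\tilde\beta-\dot\beta)-\dot T\beta=(\dot H+HA)\zeta-H\psi .
\]
The vectors $T$ and $\dot T$ are linearly independent on $I$. Therefore \emph{both} scalars $\beta$ and $\tilde\beta-\dot\beta$ are linear functions of $(\zeta,\psi)$ with smooth coefficients. Since
\[
\dot\zeta=A\zeta+b\beta,\qquad \dot\psi=A\psi+Ab\beta+b(\tilde\beta-\dot\beta),
\]
the vector $(\zeta,\psi)$ solves a homogeneous linear differential equation on $I$. If it vanishes at $t_0$, then $\zeta$, $\psi$, $\beta$, $\tilde\zeta$ and $d$ vanish on $I$. By step 1, $q=\tilde q=0$, and the pair is zero. Thus $\dim W_2\le2(k+r)$, and \eqref{eq:count} gives the result.
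\end{proof}

We now pass to the nonlinear closed loop. Its steady motions need not be periodic, stable, unique, or continuous in $\eps$.

\begin{theorem}\label{thm:obstruction}
Let Assumptions~\ref{as:path} and~\ref{as:ctrl} hold, and suppose that no nominal motion has a trigonometric sum as its position. Let $\lambda>2\Lambda$ and $N\ge2(k+r)+2$. There are $\eta,C>0$ such that
\begin{equation}\label{eq:volume}
\operatorname{vol}\{\eps\in\R^N:\|\eps\|\le\eta,\ E(g_\eps)\le e\}\le C\,e^{\frac{N-1}{2}-k-r}\qquad\text{for every error level }e>0 .
\end{equation}
In particular, $E(g_\eps)>0$ for almost every $\eps$ with $\|\eps\|\le\eta$.
\end{theorem}

\begin{proof}
Fix a nominal motion $x^*$. Take $I$, $t_0$ and $W$ from Lemma~\ref{lem:key}, and let $\Pi$ be the orthogonal projection onto $W$. To a steady motion $x$ for $g_\eps$ attach the point $X=(\eps,x(t_0))$, and put $X^*=(0,x^*(t_0))$.

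\emph{1) Local estimate.} We claim that there are $\nu\in(0,1)$ and $C$ such that
\begin{equation}\label{eq:local}
\|X-\tilde X\|\le C\bigl(\|\Pi(X-\tilde X)\|+e\bigr)
\end{equation}
for any two steady motions whose errors are at most $e$ and whose points lie within $\nu$ of $X^*$.

Otherwise there are pairs $(\eps_i,x_i)$ and $(\tilde\eps_i,\tilde x_i)$, with errors at most $e_i$, such that $X_i,\tilde X_i\to X^*$ and
\[
\ell_i:=\|X_i-\tilde X_i\|>0,\qquad \|\Pi(X_i-\tilde X_i)\|+e_i=o(\ell_i).
\]
By Lemma~\ref{lem:two}, $x_i$ and $\tilde x_i$ converge to $x^*$ locally uniformly, and $y_i=(x_i-\tilde x_i)/\ell_i$ satisfies $\|y_i(t)\|\le C\exp(2\Lambda|t-t_0|)$. Moreover,
\[
\dot y_i=\frac{F(x_i)-F(\tilde x_i)}{\ell_i}
+B\,g_{(\eps_i-\tilde\eps_i)/\ell_i}*h(x_i)
+B\,g_{\tilde\eps_i}*\frac{h(x_i)-h(\tilde x_i)}{\ell_i}.
\]
The right-hand side is bounded on compact intervals, uniformly in $i$. Its last term is $O(\|\tilde\eps_i\|)$ there, because $\lambda>2\Lambda$. Along a subsequence, $(\eps_i-\tilde\eps_i)/\ell_i\to\delta\eps$ and $y_i\to\delta x$ locally uniformly. By dominated convergence, the limit solves \eqref{eq:lin} on $I$.

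Fix $t\in I$. Near the simple point $p^*(t)$, the path is the zero set of a smooth submersion $\Psi$ into $\R^{n-1}$. Both $\Psi(p_i(t))$ and $\Psi(\tilde p_i(t))$ are $O(e_i)=o(\ell_i)$. Dividing their difference by $\ell_i$ shows that $\delta p(t)$ is tangent to $\cP$. Thus $(\delta\eps,\delta x(t_0))$ is a unit vector in $W$. Its projection onto $W$ is zero, which is a contradiction. This proves \eqref{eq:local}.

\emph{2) Local volume.} Let $0<e\le1$ and $m=k+r+(N+1)/2$. By Lemma~\ref{lem:key}, a ball of radius $\nu$ in $W$ is covered by $O(e^{-m})$ sets of diameter $e$. Consider the steady motions with error at most $e$ and $\|X-X^*\|<\nu$. By \eqref{eq:local}, their parameters $\eps$ are covered by $O(e^{-m})$ sets of diameter $O(e)$. These have total volume $O(e^{N-m})$.

\emph{3) Compactness.} By Lemma~\ref{lem:compact}, the nominal motions form a compact set for locally uniform convergence modulo periods. Finitely many of the open neighbourhoods $\{\|X-X^*\|<\nu\}$ cover it. For small $\eta$ and $e$, every steady motion with $\|\eps\|\le\eta$ and error at most $e$ lies in one of them. Otherwise Lemma~\ref{lem:compact} would give a nominal motion outside all of them. Step 2 and the last assertion of Lemma~\ref{lem:compact} now give \eqref{eq:volume} for small $e$. The exponent $N-m$ is at least $1/2$. Hence we can enlarge $C$ to cover all $e$, and letting $e\to0$ proves the final statement.
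\end{proof}

\section{Controller for Trigonometric Timed Paths}

We now show that the exception in Theorem~\ref{thm:obstruction} does occur, and that the filter order must grow with $k$. The existence of a robust regulator for a trigonometric reference is classical \cite{francis}. We use adaptive feedforward with slow adaptation, as in \cite{anderson}, because one construction then covers both statements.

\begin{theorem}\label{thm:controller}
Let $\gamma$ be the timed path of a PPS on a path satisfying Assumption~\ref{as:path}. In each of the following cases there are a $C^\infty$ controller \eqref{eq:ctrl} and a number $\eta>0$ such that, for the stated kernels, every solution satisfies
\[
p^{(j)}(t)-\gamma^{(j)}(t+t_0)\to0,\qquad j=0,\dots,r,
\]
for some $t_0$ that depends on the initial condition.
\begin{itemize}
\item[a)] $\gamma$ is a trigonometric polynomial with $J$ positive frequencies, $k\le2J+2$, and $\|g\|_1<\eta$.
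\item[b)] $\gamma$ is not a trigonometric polynomial, $N$ and $\lambda$ are given, $k=N+1$, and $g=g_\eps$ with $\|\eps\|<\eta$.
\end{itemize}
All these solutions eventually lie in one compact set $\cK$, for which Assumption~\ref{as:ctrl} and condition 1) of Problem~\ref{prob} hold. In case b), $\Lambda$ can be bounded independently of $\lambda$.
\end{theorem}

\begin{proof}
Let $u_0=a(D)\gamma$, and let $\sigma$ be an angle with the period of $\gamma$.

\emph{1) Feedforward.} We construct a smooth function
\[
U(\sigma,\theta)=u_0(\sigma)+V(\sigma)\theta+\varrho(\sigma,\theta)
\]
with three properties. The columns of $V$ are linearly independent periodic functions. The $C^1$ norm $\kappa$ of $\varrho$ can be made arbitrarily small. For each small kernel under consideration there is a small $\theta_g$, with $\theta_0=0$, such that
\begin{equation}\label{eq:ff}
U(\cdot,\theta_g)+g*U(\cdot,\theta_g)=u_0 .
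\end{equation}

In case a), let the columns of $V$ be a basis of the span of the time shifts of $u_0$, and let $\varrho=0$. This span has dimension at most $2J+1$ and is preserved by convolution with $g$. For $\|g\|_1<1$, the Neumann series solves \eqref{eq:ff} within it.

In case b), write the Laplace transform of $g_\eps$ as $\sum_{j=1}^N\theta_js^{j-1}/(1+s/\lambda)^N$. This is an invertible linear change from $\eps$ to $\theta$. Put $\xi=g_N*u_0$. For small $\theta$, the Neumann series gives the smooth periodic solution
\[
u_0-\sum_{j=1}^N\theta_j\xi^{(j-1)}+O(\|\theta\|^2)
\]
of \eqref{eq:ff}. Take $V=-(\xi,\dot\xi,\dots,\xi^{(N-1)})$. A linear relation among its columns would give $q(D)a(D)\gamma=0$ with $q\ne0$, and $\gamma$ would be a trigonometric polynomial. Obtain $\varrho$ by cutting off the quadratic remainder smoothly outside a small ball in $\theta$.

\emph{2) Feedback.} Let $a_0(s)=(s+1)^r$, and let $S$ be the periodic solution of $a_0(D)S=V$. Its columns are linearly independent. With $\phi=p-\gamma(\sigma)$, use
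\[
\dot\sigma=1,\qquad \dot\theta=-\mu S(\sigma)^\top\phi,\qquad u=U(\sigma,\theta)+(a-a_0)(D)\phi .
\]
This has the form \eqref{eq:ctrl}, since $a-a_0$ has degree less than $r$. Put $\tilde\theta=\theta-\theta_g$ and $\tilde u=u-U(\sigma,\theta_g)$. By \eqref{eq:ff},
\begin{equation}\label{eq:err}
a_0(D)\phi=V\tilde\theta+\Delta,\qquad \dot{\tilde\theta}=-\mu S^\top\phi,\qquad
\Delta=\varrho(\sigma,\theta)-\varrho(\sigma,\theta_g)+g*\tilde u .
\end{equation}

\emph{3) Convergence.} For $\Delta=0$, \eqref{eq:err} is a periodic linear system with state $Z=(\phi,\dots,\phi^{(r-1)},\tilde\theta)$. At $\mu=0$ it has the semisimple Floquet multiplier $1$, which belongs to the solutions $\phi=S\tilde\theta$ with $\tilde\theta$ constant. Its other multipliers lie inside the unit disc. For $\mu>0$, the multiplier $1$ splits into $1-\mu\chi_j+o(\mu)$, where the $\chi_j$ are the eigenvalues of the positive definite matrix $\int S^\top S$ taken over one period. Fix $\mu\in(0,1]$ so small that the system is exponentially stable.

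For $\kappa\le1$ and $t\ge0$ we have $\|\tilde u\|\le C\|Z\|$, and $\tilde u$ is bounded for $t<0$. Variation of constants gives
\[
\sup_{[0,t]}\|Z\|\le C_0+C(\kappa+\|g\|_1)\sup_{[0,t]}\|Z\|,
\]
where only $C_0$ depends on the initial condition. Choose $\kappa$ and then $\eta$ so that $C(\kappa+\|g\|_1)\le1/2$ and $\|\theta_g\|\le1/2$. Then $Z$ exists for all $t\ge0$ and is bounded. The same formula gives $\limsup\|Z\|\le\frac12\limsup\|Z\|$. Hence $Z\to0$, and \eqref{eq:err} gives $\phi^{(r)}\to0$.

Let $\cK$ be the set where $\|(\phi,\dots,\phi^{(r-1)})\|\le1$ and $\|\theta\|\le1$. For a nominal motion, the same estimate gives $\sup_\R\|Z\|\le\frac12\sup_\R\|Z\|$. So $Z=0$, and its position is a time shift of $\gamma$. In case b), $\|\xi^{(j)}\|_\infty\le\|u_0^{(j)}\|_\infty$ for all $j$ and $\lambda$. Together with $\mu,\kappa\le1$, this bounds $\Lambda$ independently of $\lambda$.
\end{proof}

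\begin{remark}
For large $\lambda$, the controller of case b) satisfies $\lambda>2\Lambda$ and has zero error for all small test kernels of order $N=k-1$. The threshold $2(k+r)+2$ in Theorem~\ref{thm:obstruction} therefore cannot be lowered below $k$. We do not determine the exact threshold. \hfill$\triangleleft$
\end{remark}

\section{Classification of Robust Speeds and Examples}

\subsection{Uniqueness of the Robust Speed}

It remains to find the trigonometric sums that trace a given path. For trigonometric polynomials, the uniqueness statement below goes back to Hong and Schicho \cite{hong}. We include a proof because incommensurate frequencies must also be excluded. We use Gordan's extension of L\"uroth's theorem \cite[Ch.~1]{schinzel}: a field between $\C$ and $\C(z_1,\dots,z_l)$ that has transcendence degree one over $\C$ equals $\C(\vartheta)$ for some rational function $\vartheta$.

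\begin{lemma}\label{lem:alg}
Let $y$ be a trigonometric sum with $\inf\|\dot y\|>0$, whose values lie in a compact set of zero two-dimensional Hausdorff measure. Then $y(t)=Y(e^{i\omega t})$, where $Y$ is a birational parameterization of an irreducible algebraic curve, with poles exactly at $0$ and $\infty$. In particular, $y$ is periodic and has finitely many self-intersections in its least period. If $\tilde y$ is another such sum with the same image, then $\tilde y(t)=y(\alpha t+\beta)$ for some real $\alpha\ne0$ and $\beta$.
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_l$ be a basis of the additive group generated by the frequencies of $y$. Then $y(t)=Y(e^{i\omega_1t},\dots,e^{i\omega_lt})$, where $Y$ is a vector of Laurent polynomials whose exponents generate $\mathbb Z^l$. By Kronecker's theorem, $Y$ maps the whole unit torus into the given compact set. Its differential therefore has rank at most one there. The $2\times2$ minors of the Jacobian of $Y$ vanish on the torus, and hence identically. So $\C(Y_1,\dots,Y_n)$ has transcendence degree one and equals some $\C(\vartheta)$. Write $Y=R(\vartheta)$, where $R$ is a nonconstant vector of rational functions. We may replace $\vartheta$ by any M\"obius image.

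Suppose that $R$ has only one pole on the Riemann sphere, and move it to $\infty$. Then $R$ is polynomial. Thus $\vartheta$ is integral over the ring of Laurent polynomials, and belongs to this ring by unique factorization. The conjugation $G^\#(z)=\overline{G(1/\bar z_1,\dots,1/\bar z_l)}$ fixes every $Y_j$, because $y$ is real. Hence $\vartheta^\#=M(\vartheta)$ for a M\"obius map $M$, and $R=\bar R\circ M$. Comparing poles shows that $M$ is affine. The bounded function $\vartheta_0(t)=\vartheta(e^{i\omega_1t},\dots,e^{i\omega_lt})$ satisfies $\overline{\vartheta_0}=M(\vartheta_0)$, so its values lie on a straight line in $\C$. Therefore $\inf|\dot\vartheta_0|=0$. Since $\dot y=R'(\vartheta_0)\dot\vartheta_0$, this contradicts $\inf\|\dot y\|>0$.

So $R$ has at least two poles. Move two of them to $0$ and $\infty$, and write $\vartheta$ as a quotient of coprime Laurent polynomials. A prime factor of the numerator or of the denominator would occur with negative order in some $Y_j$, which is impossible. Both are therefore units, and $\vartheta$ is a monomial. A third pole $s_0$ would, by the same argument, make $\vartheta-s_0$ a unit, which it is not. Hence $R$ is a Laurent polynomial, and all exponents of $Y$ are multiples of the exponent of $\vartheta$. They generate $\mathbb Z^l$, so $l=1$ and $\vartheta$ is a multiple of $z^{\pm1}$. Thus $\C(Y_1,\dots,Y_n)=\C(z)$, which means that $Y$ is birational.

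If $\tilde y$ has the same image, then $Y$ and $\tilde Y$ parameterize the same curve, namely the Zariski closure of that image. So $Y^{-1}\circ\tilde Y$ is a M\"obius map that permutes $0$ and $\infty$, and $\tilde Y(z)=Y(c_0z^{\pm1})$. All but finitely many points of the image have exactly one preimage under each map, and these preimages lie on the unit circle. Hence $|c_0|=1$, which proves the last claim.
\end{proof}

We can now answer the Question.

\begin{theorem}\label{thm:main}
Consider the robot \eqref{eq:plant} and a path satisfying Assumption~\ref{as:path}.
\begin{itemize}
\item[1)] A PPS is robust in the sense of Problem~\ref{prob} if and only if its timed path is a trigonometric polynomial. In that case one controller gives convergence to the path and to the PPS from every initial condition, for all sufficiently small $g\in L^1$.
\item[2)] If $v_d$ is robust, then the robust PPSs are exactly the positive constant multiples of $v_d$.
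\item[3)] The free-speed problem is solvable if and only if some PPS is robust.
\end{itemize}
\end{theorem}

\begin{proof}
1) Sufficiency is Theorem~\ref{thm:controller}a). Conversely, condition 2) of Problem~\ref{prob} gives $E(g_\eps)=0$ for all $N$, all $\lambda$ and all small $\eps$. By Theorem~\ref{thm:obstruction}, the position of some nominal motion is a trigonometric sum. By condition 1), it is a time shift of the periodic function $\gamma$.

2) Multiplying $v_d$ by a constant rescales time in $\gamma$, which preserves robustness by 1). If $\tilde v_d$ is also robust, Lemma~\ref{lem:alg} gives $\tilde\gamma(t)=\gamma(\alpha t+\beta)$. Then $\tilde v_d(w)=|\alpha|v_d(w)$ whenever $f(w)$ is simple, and hence for all $w$ by continuity.

3) A solution of Problem~\ref{prob} solves the free-speed problem. Conversely, Theorem~\ref{thm:obstruction} gives a nominal motion whose position $p(t)=f(w(t))$ is a trigonometric sum. Here $w$ is a diffeomorphism of $\R$, since $\inf\|\dot p\|>0$. Define $v_d(w(t))=\|\dot p(t)\|$. By Lemma~\ref{lem:alg}, for all but finitely many points of $\cP$, any two visits to the point differ by a period of $p$. By continuity, $v_d$ is $2\pi$-periodic. It is thus a PPS whose timed path is a time shift of $p$, and it is robust by 1).
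\end{proof}

For paths that contain no trigonometric curve, the uniform bound on the steady states can be dropped.

\begin{corollary}\label{cor:generic}
Let the path satisfy Assumption~\ref{as:path} and contain no image of a regular trigonometric polynomial. Let \eqref{eq:ctrl} be any $C^\infty$ controller. For every $g$ in a dense $G_\delta$ subset of $L^1[0,\infty)$, no bounded solution of \eqref{eq:loop} satisfies both $\dist(p(t),\cP)\to0$ and $\liminf_{t\to\infty}\|\dot p(t)\|>0$.
\end{corollary}

\begin{proof}
Let $\cK_j$ be the set of states whose non-angle components have norm at most $j$. Let $\mathcal G_j$ be the set of kernels that have a steady motion in $\cK_j$ with error zero and $\|\dot p\|\ge1/j$. By Lemma~\ref{lem:compact}, each $\mathcal G_j$ is closed, and any kernel with a solution as in the statement lies in some $\mathcal G_j$. By Baire's theorem, it suffices to show that $\mathcal G_j$ has no interior point.

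Otherwise it has a rational interior point $\hat g$, since rational kernels are dense. Add a stable realization of $\hat g$ to the controller, and take $\hat u=u+\hat g*u$ as the new control input. The enlarged controller with kernel $g$ acts as the old one with kernel $\hat g+g+g*\hat g$, which lies in $\mathcal G_j$ for small $g$. The corresponding steady motions, together with their filter states, are uniformly bounded. Along them, $\dot p$ differs by $O(\|g\|_1)$ from the first $n$ components $\hat F_1$ of the enlarged nominal field. For small $g$, they therefore lie in one compact set $\cK$ on which $\|\hat F_1\|\ge1/(2j)$. Assumption~\ref{as:ctrl} holds for this set, and $E(g)=0$ for all small $g$. Theorem~\ref{thm:obstruction} and Lemma~\ref{lem:alg} then give a regular trigonometric polynomial with values in $\cP$, which is a contradiction.
\end{proof}

\subsection{Path Following with Constant PPS}

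Closed curves whose arc-length parameterization is a trigonometric polynomial are known as curves of finite type, and it is known that the planar ones are circles \cite{chen}. In 3D we use the fact that the loops in $SU(2)$ with trigonometric polynomial entries are $C^\infty$-dense among all smooth loops \cite[Prop.~3.5.3]{pressley}.

\begin{theorem}\label{thm:constant}
Let $f$ satisfy Assumption~\ref{as:path} and be parameterized proportionally to arc length. If $n=2$, a constant PPS is robust if and only if $\cP$ is a circle. If $n=3$, then $f$ is the $C^\infty$ limit of paths that satisfy Assumption~\ref{as:path} and on which every constant PPS is robust.
\end{theorem}

\begin{proof}
Let $n=2$ and identify $\R^2$ with $\C$. If a constant PPS is robust, then $\dot\gamma(t)=G(e^{i\omega t})$ for a Laurent polynomial $G$, and $GG^\#$ is a positive constant. So $G$ is a unit, that is, a monomial, and the closed curve $\gamma$ is a circle. The converse follows from Theorem~\ref{thm:main}.

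Let $n=3$ and write $f'=v\tau$, with $v$ constant and $\|\tau\|=1$. The loop $\tau$ lifts through the Hopf map $SU(2)\to S^2$, because a principal circle bundle over a circle is trivial. The Hopf map is quadratic. Approximating the lift therefore gives $2\pi$-periodic trigonometric polynomials $\tau_i\to\tau$ in $C^\infty$, with $\|\tau_i\|=1$. It remains to make their integrals vanish.

Consider the unit vectors $b(w)=Q(\cos jw,\sin jw,0)^\top$, with $Q\in SO(3)$ and $j\in\mathbb Z$. They span all $2\pi$-periodic trigonometric polynomials with values in $\R^3$. The vectors $\int_0^{2\pi}b\times\tau\,dw$ span $\R^3$. Indeed, a vector $y$ orthogonal to all of them satisfies $\tau\times y\equiv0$, which forces $y=0$ for a closed path. Choose $b_1,b_2,b_3$ with independent integrals. For $\theta\in\R^3$, let $Q_\theta(w)$ be the product of the rotations by the angles $\theta_1,\theta_2,\theta_3$ about the axes $b_1(w),b_2(w),b_3(w)$. By Rodrigues' formula, its entries are trigonometric polynomials in $w$.

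The map $\theta\mapsto\int_0^{2\pi}Q_\theta\tau\,dw$ vanishes at $0$ and has an invertible derivative there. Replacing $\tau$ by $\tau_i$ changes it by a $C^1$-small amount, so for large $i$ the new map has a zero $\theta^i$, with $\theta^i\to0$. Then
\[
f_i(w)=f(0)+v\int_0^wQ_{\theta^i}(s)\tau_i(s)\,ds
\]
is a trigonometric polynomial of constant speed, and $f_i\to f$ in $C^\infty$. For large $i$ its least period is $2\pi$, since otherwise $f$ would be constant or have a shorter period. By Lemma~\ref{lem:alg}, $f_i$ satisfies Assumption~\ref{as:path}. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Examples}

If $f$ itself is a trigonometric polynomial, Theorem~\ref{thm:main} shows that the robust PPSs are the multiples of $\|f'(w)\|$. All four experimental paths of \cite{xiao} are of this kind, and $\|f'\|$ is constant on none of them. For instance, on the 3D figure eight in Table~\ref{tab}, $\|f'\|^2$ equals $148.01$ at $w=0$ and $57.76$ at $w=\pi/2$. No constant PPS is therefore robust on these paths. The original SF-GVF \cite{yao} has the right speed on them, although this alone does not make that field robust.

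\begin{table}[h]
\centering
\caption{Robust speeds on some closed paths, up to a constant factor.}\label{tab}
\begin{tabular}{ll}
\toprule
\textbf{Path} & \textbf{Robust PPS}\\
\midrule
$(2\cos w,\ \sin w)$ & $\sqrt{1+3\sin^2w}$\\
$(2\cos w,\ \sin2w)$ & $\sqrt{\sin^2w+\cos^22w}$\\
$(3.8\sin2w,\ 9.5\sin w,\ 3+2\cos2w)$ & $\|f'(w)\|$, not constant\\
$(3\cos w+\cos3w,\ 3\sin w-\sin3w,\ 3\sin2w)$ & constant\\
Bernoulli lemniscate $(\cos w,\ \sin w\cos w)/(1+\sin^2w)$ & none\\
$x_1^4+x_2^4=1$ & none\\
any path containing a straight segment & none\\
\bottomrule
\end{tabular}
\end{table}

The last three rows have separate reasons. The displayed parameterization of the Bernoulli lemniscate is birational in $e^{iw}$ and has four poles, whereas Lemma~\ref{lem:alg} allows two. The curve $x_1^4+x_2^4=1$ has genus three and has no rational parameterization. A trigonometric polynomial that traces a segment stays on one line by analyticity, so it cannot be regular.

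\section{Conclusion}

For robots with the same linear dynamics on every axis, we determined when a finite-dimensional controller with smooth, uniformly bounded steady-state behaviour can follow a closed path exactly under all small rational actuator perturbations. The path must be traversed as a trigonometric polynomial of time, even if the perturbed robot may change its timing. The geometry of the path then fixes the speed profile up to one constant. A designer who needs another PPS must accept a path error, restrict the uncertainty, leave this class of controllers, or modify the path. For a constant PPS in 3D, an arbitrarily small modification is enough. Nonlinear robot models and the exact threshold in Theorem~\ref{thm:obstruction} are not settled here.

\end{document}
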